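\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmu}{\,{\rm d}\mu}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title[On the sharp constant for $L_2$-approximation from i.i.d.~points]{
On the sharp constant for $L_2$-approximation \\
from i.i.d.~points with high probability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
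Krieg and Ullrich bounded the worst-case error of $L_2$-approximation from
$n$ i.i.d.~function values in terms of the approximation numbers $a_j$ of a
Hilbert space, and Ullrich showed that such a bound holds with high
probability. We ask for the best bound of this kind, including its constant,
and for the sampling density that achieves it.

Let $(a_j)$ be regularly varying of index $-\alpha$ with $\alpha>1/2$.
We prove that the smallest error that can be guaranteed with probability
$1-n^{-c}$, for all spaces with these approximation numbers, is
\[
 \big(1+o(1)\big)\,\sqrt{2\alpha+1}\;a_{m}
 \qquad\text{with}\quad m=\Big\lfloor\frac{n}{(1+c)\ln n}\Big\rfloor .
\]
The same formula with $c=0$ gives the expected error.
The bound is attained by kernel interpolation, with a density that weights
the squared eigenfunctions essentially by Pinsker's weights
$(1-a_m^2/a_j^2)_+$. Among weights that depend only on the approximation
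numbers, $n$ and $c$, these are asymptotically the only optimal ones.
In particular, the Christoffel density and the density of Krieg and Ullrich
do not attain the constant.
\end{abstract}

\maketitle

Throughout, $H$ denotes an infinite-dimensional reproducing kernel Hilbert
space of real or complex functions on a set $D$ that is injectively embedded
into $L_2=L_2(D,\mathcal A,\mu)$ for some measure $\mu$. Its
\emph{approximation numbers} $a_0\ge a_1\ge\dots>0$, i.e., the singular
values of the embedding, are assumed to be square-summable.
We fix eigenfunctions $b_0,b_1,\dots$ that are orthonormal in $L_2$ and such
that $(a_jb_j)$ is an orthonormal basis of $H$. With
$f_j:=\langle f,b_j\rangle_{L_2}$, every $f\in H$ satisfies
\[
 f=\sum_{j\ge0}f_j\,b_j\quad\text{point-wise}
 \qquad\text{and}\qquad
 \|f\|_H^2=\sum_{j\ge0}a_j^{-2}|f_j|^2 .
\]
The quality of sampling points $x_1,\dots,x_n\in D$ is measured by the
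\emph{radius of information}
\[
 r_n\,:=\,\sup\big\{\|f\|_{L_2}\colon\ \|f\|_H\le1,\
 f(x_1)=\dots=f(x_n)=0\big\}.
\]
It is well known that no algorithm based on these points has a worst-case
error below $r_n$ on the unit ball of $H$, and that $r_n$ is the error of the
interpolant with minimal $H$-norm.

Krieg and Ullrich~\cite{KU21} proposed to draw the points independently with
the $\mu$-density
\[
 \varrho_k\,:=\,\frac12\bigg(\frac1k\sum_{j<k}|b_j|^2
 +\frac{\sum_{j\ge k}a_j^2|b_j|^2}{\sum_{j\ge k}a_j^2}\bigg),
\]
and to use the least squares algorithm $A_{n,k}$ with weights
$1/\varrho_k(x_i)$ on the space $V_k:={\rm span}\{b_j\colon j<k\}$.
Our starting point is the following version of their result.

\begin{thm}[\cite{U20}]\label{thm:old}
Let $c>0$ and $k=2\lfloor n/(2^8(2+c)\ln n)\rfloor\ge2$. With probability at
least $1-8n^{-c}$, the squared worst-case error of $A_{n,k}$, and hence
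$r_n^2$, is at most
\[
 \frac4k\sum_{j\ge k/2}a_j^2 .
\]
\end{thm}

Related bounds are contained in \cite{B17,KUV21}. The logarithm cannot be
removed for i.i.d.~points in general, because of the coupon collector's
problem, see the survey~\cite{SU23}. It can be removed for carefully selected
points~\cite{DKU23}, by now with small constants~\cite{CDKU26}.
For adaptively drawn random points, a bound of the same order as in
Theorem~\ref{thm:old} was recently obtained in~\cite{FMSXZ26}.
As far as we know, all earlier bounds for i.i.d.~points in this generality
are sharp at best up to a constant factor.

Theorem~\ref{thm:old} gives an explicit rate of exchange between the number of
points, the error and the confidence. We ask for the true rate of exchange.
For a probability measure $\nu$ on $D$ and i.i.d.~points with law $\nu$, let
\[
 e_{n,\delta}(H,\nu)\,:=\,\inf\big\{\eps>0\colon\ \IP(r_n>\eps)\le\delta\big\}.
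\]
Given a sequence $a=(a_j)$, we put
\[
 E_{n,\delta}(a)\,:=\,\sup_H\,\inf_\nu\; e_{n,\delta}(H,\nu)
 \qquad\text{and}\qquad
 \overline E_n(a)\,:=\,\sup_H\,\inf_\nu\;\IE\, r_n,
\]
where the suprema run over all measure spaces and all $H$ with approximation
numbers~$a$. Thus, $E_{n,\delta}(a)$ is the best possible right-hand side in
a statement like Theorem~\ref{thm:old}, if the distribution and the algorithm
may be adapted to $H$, $n$ and $\delta$.

Recall that $a$ is \emph{regularly varying} of index $-\alpha$ if
$a_{\lfloor tj\rfloor}/a_j\to t^{-\alpha}$ for all $t>0$. An example is
$a_j\sim Cj^{-\alpha}(\ln j)^{b}$, where $\sim$ means that the quotient tends
to one. Our main result is the following.

\begin{thm}\label{thm:main}
Let $a$ be positive, non-increasing and regularly varying of index $-\alpha$
with $\alpha>1/2$. Let $\delta_n\in(0,1/2]$ satisfy $\ln(1/\delta_n)=o(n)$,
and put $m_n:=\lfloor n/\ln(n/\delta_n)\rfloor$. Then, as $n\to\infty$,
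\[
 E_{n,\delta_n}(a)\,\sim\,\sqrt{2\alpha+1}\;a_{m_n}
 \qquad\text{and}\qquad
 \overline E_n(a)\,\sim\,\sqrt{2\alpha+1}\;a_{\lfloor n/\ln n\rfloor}.
\]
\end{thm}

For $a_j\sim j^{-\alpha}$ and failure probability of order $n^{-c}$, the bound
of Theorem~\ref{thm:old} and the sharp bound are asymptotically equal to
\[
 \sqrt{\frac{2}{2\alpha-1}}\,\Big(\frac{256\,(2+c)\ln n}{n}\Big)^{\alpha}
 \qquad\text{and}\qquad
 \sqrt{2\alpha+1}\,\Big(\frac{(1+c)\ln n}{n}\Big)^{\alpha},
\]
respectively. Note that the sharp constant stays bounded as $\alpha\to1/2$.
The reason is that it does not come from the tail of $a$. It comes from the
\emph{harmonic mean} of the leading terms,
\[
 h_m^2\,:=\,\bigg(\frac1m\sum_{j<m}a_j^{-2}\bigg)^{-1}\,\ge\,a_m^2 .
\]
The corresponding density is
\[
 \pi_m\,:=\,\sum_{j\ge0}\pi_{m,j}\,|b_j|^2
 \qquad\text{with}\qquad
 \pi_{m,j}\,:=\,\frac{(1-a_m^2/a_j^2)_+}{m\,(1-a_m^2/h_m^2)} .
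\]
The coefficients sum to one. (If $a_0=a_m$, we put $\pi_{m,j}:=1/m$ for $j<m$
and $\pi_{m,j}:=0$ otherwise.) Weights of this form are known from Pinsker's
minimax filter~\cite{P80}. Theorem~\ref{thm:main} will follow from two bounds
that need no regularity of $a$.

\begin{thm}\label{thm:general}
Let $a\in\ell_2$ be positive and non-increasing, and let $m,n\in\IN$.
\begin{enumerate}
\item[(a)] Let $0<\eta\le1/10$, $K\in\IN$ and $\delta\in(0,1)$, and assume that
\[
 \ln\ln n\,\ge\,2^{13}K^2\eta^{-8}
 \qquad\text{and}\qquad
 m\,\le\,(1-5\eta)\,\frac{n}{\ln(n/\delta)} .
\]
Then, for every $H$ with approximation numbers $a$, and i.i.d.~points with
$\mu$-density $\varrho=(1-\eta)\,\pi_m+\eta\,\varrho_{Km}$, we have
\[
 r_n^2\,\le\,\max\bigg\{\frac{h_m^2}{1-\eta},\ \
 \frac{64}{\eta^4\,m}\sum_{j\ge Km}a_j^2\bigg\}
\]
with probability at least $1-\delta$.
\item[(b)] There is an $H$ with approximation numbers $a$ such that
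i.i.d.~points with an arbitrary law satisfy
\[
 \IP(r_n\ge h_m)\,\ge\,\frac{\lambda}{1+\lambda},
 \qquad\text{where}\quad\lambda=m\Big(1-\frac1m\Big)^n .
\]
\end{enumerate}
\end{thm}

The threshold for $n$ in (a) is huge, so this is a result about asymptotics
only. What matters is that the factor in front of the tail does not depend
on~$K$. Our last result says that the weights cannot be chosen differently.

\begin{thm}\label{thm:unique}
Let $a$, $\delta_n$ and $m_n$ be as in Theorem~\ref{thm:main}. For each $n$,
let $(p_{n,j})_{j\ge0}$ be a probability vector that does not depend on $H$,
and let $\nu_{n,H}$ have the $\mu$-density $\sum_jp_{n,j}|b_j|^2$. If
\begin{equation}\label{eq:optimal}
 \sup_H\, e_{n,\delta_n}(H,\nu_{n,H})
 \,\le\,\big(1+o(1)\big)\sqrt{2\alpha+1}\;a_{m_n},
\end{equation}
where the supremum runs over all $H$ with approximation numbers $a$ and all
choices of their eigenfunctions, then
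\[
 \sum_{j\ge0}|p_{n,j}-\pi_{m_n,j}|\,\longrightarrow\,0 .
\]
Moreover, probability vectors that satisfy \eqref{eq:optimal} exist.
\end{thm}

The weights $\pi_{m,j}$ have the limiting shape $(1-(j/m)^{2\alpha})_+$, which
is strictly decreasing on its support. In contrast, both $\varrho_k$ and the
Christoffel density $\frac1k\sum_{j<k}|b_j|^2$ from~\cite{CM17} spread at
least half of their weight evenly over the indices $j<k$. Hence, they fail to
satisfy~\eqref{eq:optimal}, however $k=k(n)$ is chosen. We show in
Remark~\ref{rem:ls} that the algorithms $A_{n,k}$ miss the sharp constant as
well, whatever points and weights they are given by an i.i.d.~sample.

\bigskip

\section*{The Proof of the upper bound}

Let us first explain the idea. A function $f$ with $\|f\|_{L_2}=1$ and
$\|f\|_H\le1/h_m$ satisfies $\sum_j\pi_{m,j}|f_j|^2\ge1/m$ if $a_0>a_m$.
By the Cauchy--Schwarz inequality, its support then has probability at least
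$1/m$ under the density $\pi_m$. This is the argument behind the inequality
of Li and Yau~\cite{LY83}. So each single $f$ vanishes on the sample with
probability at most $e^{-n/m}$, and we have to show that passing to all $f$
costs hardly more than a factor $n$.

For this, we construct random `holes' that carry almost all the mass of every
function vanishing on the sample. This step is inspired by Sznitman's
enlargement of obstacles~\cite{S98}, but no geometry of $D$ is available.
We then show that few points fall into the holes while these are being formed,
so that the holes must be small. This is a matrix analogue of sample
compression~\cite{FW95}, and it rests on Proposition~\ref{prop:key} below.

\medskip

We now prove Theorem~\ref{thm:general}(a). Let $\eps^2$ be the maximum in the
statement, and put
\[
 k:=Km,\qquad \Lambda:=(1-5\eta)\frac nm,\qquad
 d:=\frac{4k}{\eta},\qquad
 \beta^2:=\frac{\eta^3m}{32\,d}=\frac{\eta^4}{128K}.
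\]
Our assumptions give $ne^{-\Lambda}\le\delta$ and
$\ln\Lambda\ge2^{13}K^2\eta^{-8}$, as well as $m\le n/6$ and
$n\le2m\Lambda\le d\Lambda$. All functions in $H$ vanish where $\varrho=0$, so
we may assume that $\varrho>0$ on $D$. We write $\preceq$ for the Loewner
order, $\|\cdot\|$ for the Euclidean and the spectral norm, and $\IE_i$ for
the expectation conditional on $x_1,\dots,x_i$.

Assume that $r_n>\eps$. Then there is some $f\in H$ with
\begin{equation}\label{eq:bad}
 \|f\|_{L_2}=1,\qquad\|f\|_H\le1/\eps,\qquad f(x_1)=\dots=f(x_n)=0 .
\end{equation}
We show that such an $f$ exists with probability at most $\delta$.
For $j<m$, let
\[
 p_j\,:=\,\frac{1-a_m^2/a_j^2}{m\,(1-a_m^2/\eps^2)} .
\]
Since $(1-\eta)\eps^2\ge h_m^2\ge a_m^2$, we have $0\le p_j\le\pi_{m,j}$ and
$p_j\le1/(\eta m)$. Moreover, $1-a_m^2/a_j^2\le0$ for $j\ge m$, and therefore
\eqref{eq:bad} implies
\begin{equation}\label{eq:LY}
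 \sum_{j<m}p_j|f_j|^2\,\ge\,
 \frac{\|f\|_{L_2}^2-a_m^2\|f\|_H^2}{m\,(1-a_m^2/\eps^2)}\,\ge\,\frac1m .
\end{equation}

We attach two column vectors to each $x\in D$. The first is
\[
 z(x)\,:=\,\sqrt{\frac{1-\eta}{\varrho(x)}}\;
 \Big(\sqrt{p_j}\;\overline{b_j(x)}\Big)_{j<m}\in\IC^m .
\]
From $\varrho\ge(1-\eta)\pi_m$ and the orthonormality of the $b_j$ we obtain
\begin{equation}\label{eq:z}
 \|z(x)\|\le1\qquad\text{and}\qquad
 \int zz^*\varrho\dmu\,\preceq\,\frac1{\eta m}\,I .
\end{equation}
The second is, up to scaling, the vector used in \cite{DKU23}, namely
\[
 u(x)\,:=\,\frac1{\sqrt{d\,\varrho(x)}}\,
 \Big(\sigma_j\,\overline{b_j(x)}\Big)_{j\ge0}\in\ell_2,
 \qquad
 \sigma_j:=\begin{cases}1,&j<k,\\ a_j/\eps,&j\ge k.\end{cases}
\]
Let $Q\colon\ell_2\to\IC^k$ be the restriction to the first $k$ coordinates,
and let $v:=Qu$. From $\varrho\ge\eta\varrho_k$ and the choice of $\eps$ we get
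\begin{equation}\label{eq:u}
 \|v(x)\|^2\le\frac{2k}{\eta d}=\frac12,\qquad
 \|(I-Q^*Q)u(x)\|^2\le\frac{2\sum_{j\ge k}a_j^2}{\eta\,d\,\eps^2}\le\beta^2 .
\end{equation}
In particular, $\|u(x)\|\le1$. We also have
\begin{equation}\label{eq:cov}
 \int uu^*\varrho\dmu\,=\,\frac1d\diag(\sigma_j^2)\,\succeq\,\frac1d\,Q^*Q .
\end{equation}

Let $P_i$ be the orthogonal projection of $\ell_2$ onto
$\{u(x_1),\dots,u(x_i)\}^\perp$, with $P_0=I$. We define the holes at time $i$,
and their average, by
\[
 S_i\,:=\,\big\{x\in D\colon\ \|P_iu(x)\|>2\beta\big\}
 \qquad\text{and}\qquad
 \chi\,:=\,\frac1n\sum_{i=0}^{n-1}\one_{S_i}.
\]
The theorem reduces to two claims.

\medskip
\noindent{\bf Claim 1:} With probability at least $1-\frac n2e^{-\Lambda}$,
every $f$ as in \eqref{eq:bad} satisfies
\[
 \int(1-\chi)\,|f|^2\dmu\,\le\,\eta^3\,\frac{m\Lambda}{n}.
\]

\noindent{\bf Claim 2:} With probability at least $1-3me^{-\Lambda}$, we have
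\[
 \int\chi\,zz^*\varrho\dmu\,\preceq\,(1+\eta)^2\,\frac{\Lambda}{n}\,I .
\]

Indeed, both events occur together with probability at least
$1-ne^{-\Lambda}\ge1-\delta$. Suppose that they occur and that $f$
satisfies~\eqref{eq:bad}. By \eqref{eq:LY}, the vector
\[
 \int f\,z\sqrt\varrho\dmu\,=\,\sqrt{1-\eta}\;\big(\sqrt{p_j}\,f_j\big)_{j<m}
\]
has norm at least $\sqrt{(1-\eta)/m}$. Let $y\in\IC^m$ be the unit vector in
its direction. We write $1=\chi+(1-\chi)$ and use the Cauchy--Schwarz
inequality, the claims and \eqref{eq:z} to find
\[\begin{split}
 \sqrt{\frac{1-\eta}m}
 \,&\le\,\Big(\int\chi\,|y^*z|^2\varrho\dmu\Big)^{1/2}
 +\Big(\int(1-\chi)|f|^2\dmu\Big)^{1/2}
 \Big(\int|y^*z|^2\varrho\dmu\Big)^{1/2}\\
 &\le\,(1+2\eta)\sqrt{\frac\Lambda n}
 \;=\;(1+2\eta)\sqrt{\frac{1-5\eta}{m}} .
\end{split}\]
This is impossible, since $(1+2\eta)^2(1-5\eta)<1-\eta$.
Hence $r_n\le\eps$, as desired.

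\medskip

The only external tool for the claims is the matrix Chernoff inequality for
adapted sequences. We use the following special case of
\cite[Lemma~2.1]{T11}, whose hypothesis holds because
$e^{sX}\preceq I+(e^s-1)X$ for $0\preceq X\preceq I$.

\begin{prop}[\cite{T11}]\label{prop:T}
Let $X_1,\dots,X_n$ be random $N\times N$ matrices with
$0\preceq X_i\preceq I$, where $X_i$ is a function of $x_1,\dots,x_i$.
Then, for all $s\in\IR$,
\[
 \IE\,\tr\exp\bigg(s\sum_{i=1}^nX_i-(e^s-1)\sum_{i=1}^n\IE_{i-1}X_i\bigg)\,\le\,N .
\]
\end{prop}

By Markov's inequality, for fixed $s>0$, each of the bounds
\begin{align}
 s\sum_iX_i\,&\preceq\,(e^s-1)\sum_i\IE_{i-1}X_i+\Lambda I,\label{eq:up}\\
 (1-e^{-s})\sum_i\IE_{i-1}X_i\,&\preceq\,s\sum_iX_i+\Lambda I\label{eq:low}
\end{align}
fails with probability at most $Ne^{-\Lambda}$.

\begin{proof}[{\bf Proof of Claim 1}]
The vectors
\[
 y_i\,:=\,\frac1{2\beta}\,\one_{D\setminus S_{i-1}}(x_i)\,P_{i-1}u(x_i)
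\]
have norm at most one. Let
\[
 Z\,:=\,(1-e^{-1})\sum_i\IE_{i-1}\,y_iy_i^*-\sum_iy_iy_i^*,
\]
and let $Z_N$ be its upper left $N\times N$ block. To get rid of the
dimension, we use the non-negative function $\phi(t)=e^t-1-t$, as
in~\cite{M17}. Proposition~\ref{prop:T} with $s=-1$ gives
$\IE\tr e^{Z_N}\le N$, and clearly $\IE\tr Z_N\ge-n$. Therefore
$\IE\tr\phi(Z_N)\le n$, and
\[
 \IP\big(\lambda_{\max}(Z_N)>2\Lambda\big)\,\le\,\frac{n}{\phi(2\Lambda)}
 \,\le\,\frac n2\,e^{-\Lambda}.
\]
These events increase with $N$. So $Z\preceq2\Lambda I$ holds with probability
at least $1-\frac n2e^{-\Lambda}$, and we work on this event.

Let $f$ satisfy \eqref{eq:bad}, and put $g:=(f_j/\sigma_j)_{j\ge0}$. Then
\[
 \|g\|^2\le\|f\|_{L_2}^2+\eps^2\|f\|_H^2\le2
 \qquad\text{and}\qquad
 u(x)^*g=\frac{f(x)}{\sqrt{d\,\varrho(x)}} .
\]
Since $f$ vanishes on the sample, we have $P_ig=g$ and $y_i^*g=0$ for all $i$.
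For the same reason,
\[
 g^*\big(\IE_{i-1}\,y_iy_i^*\big)g
 \,=\,\frac1{4\beta^2}\int_{D\setminus S_{i-1}}|u^*P_{i-1}g|^2\varrho\dmu
 \,=\,\frac1{4\beta^2d}\int_{D\setminus S_{i-1}}|f|^2\dmu .
\]
As $1-e^{-1}\ge1/2$, the inequality $g^*Zg\le4\Lambda$ yields
\[
 \int(1-\chi)|f|^2\dmu\,\le\,32\,\beta^2d\,\frac\Lambda n
 \,=\,\eta^3\,\frac{m\Lambda}n .\qedhere
\]
\end{proof}

For Claim 2 we apply the Gram--Schmidt process to $u(x_1),\dots,u(x_n)$.
Let $w_i:=P_{i-1}u(x_i)$, let $\hat w_i:=w_i/\|w_i\|$ if $w_i\ne0$ and
$\hat w_i:=0$ otherwise, and put
\[
 q_i\,:=\,Q\hat w_i\qquad\text{and}\qquad R_i\,:=\,QP_iQ^* .
\]
Then $0\preceq R_i\preceq I$ and $R_{i-1}-R_i=q_iq_i^*$. Hence,
\begin{equation}\label{eq:bessel}
 q_iq_i^*\preceq R_{i-1}\qquad\text{and}\qquad\sum_iq_iq_i^*\preceq I .
\end{equation}
Using $\|w_i\|\le1$ and \eqref{eq:cov}, we also obtain
\begin{equation}\label{eq:drift}
 \IE_{i-1}\,q_iq_i^*\,\succeq\,Q\,\big(\IE_{i-1}w_iw_i^*\big)\,Q^*
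 \,\succeq\,\frac1d\,QP_{i-1}Q^*QP_{i-1}Q^*\,=\,\frac1d\,R_{i-1}^2 .
\end{equation}
(A similar drift drives the analysis of randomly pivoted Cholesky, see
\cite[Proposition~3.2]{FMSXZ26}.) The next result is the heart of the proof.
A bound of order $\Lambda$ would only give the theorem up to a constant
factor. We gain a factor $\ln\Lambda$.

\begin{prop}\label{prop:key}
Let $B:=2K/\eta^2$. With probability at least $1-2me^{-\Lambda}$, we have
\[
 Y\,:=\,\sum_{i=1}^n|q_i^*v(x_i)|^2\,z(x_i)z(x_i)^*
 \,\preceq\,26\,B\,\frac{\Lambda}{\ln\Lambda}\,I .
\]
\end{prop}

\begin{proof}
For positive semi-definite operators $T$ on $\IC^m\otimes\IC^k$ and $R$ on
$\IC^k$, let $T[R]$ be the $m\times m$ matrix given by
\[
 y^*\,T[R]\,y\,=\,\tr\big(T\,(yy^*\otimes R)\big),\qquad y\in\IC^m .
\]
This partial trace is linear and monotone in each argument, and
\begin{equation}\label{eq:partial}
 \|T[R]\|\,\le\,\min\big\{\|T\|\tr R,\ \|R\|\tr T\big\}.
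\end{equation}
Let $\xi(x):=z(x)\otimes v(x)$. Then $\|\xi\|\le1$ and
$(\xi\xi^*)[R]=(v^*Rv)\,zz^*$. From now on, we fix
\[
 T\,:=\,d\int\xi\xi^*\varrho\dmu,
 \qquad\text{so that}\qquad
 T[I]\,\preceq\,\frac{d}{2\eta m}\,I\,=\,B\,I
\]
by \eqref{eq:z} and \eqref{eq:u}. Let $\Pi$ be the spectral projection of $T$
for the eigenvalues larger than $\Lambda^{-1/2}$, and put
$T':=(I-\Pi)T(I-\Pi)$ and $\xi':=(I-\Pi)\xi$. Then
\[
 \Pi\preceq\sqrt\Lambda\,T,\qquad T'\preceq T,\qquad
 \|T'\|\le\Lambda^{-1/2},\qquad
 \xi\xi^*\preceq2\Pi+2\,\xi'\xi'^* .
\]
Since $Y=\sum_i\big(\xi(x_i)\xi(x_i)^*\big)[q_iq_i^*]$, it follows from
\eqref{eq:bessel} that
\begin{equation}\label{eq:split}
 Y\,\preceq\,2\,\Pi[I]+2\sum_iX_i\,\preceq\,2B\sqrt\Lambda\,I+2\sum_iX_i,
 \qquad X_i:=\big(\xi'(x_i)\xi'(x_i)^*\big)[R_{i-1}] .
\end{equation}
So the large eigenvalues of $T$ are controlled deterministically.

To treat the small ones, we introduce
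$X_i':=\sqrt\Lambda\;T'[q_iq_i^*]$. By \eqref{eq:partial}, both $X_i$ and
$X_i'$ lie between $0$ and $I$. By \eqref{eq:bessel}, we have
$\sum_iX_i'\preceq B\sqrt\Lambda\,I$. Hence \eqref{eq:low} with $s=1$ shows
that, with probability at least $1-me^{-\Lambda}$,
\[
 \sum_i\IE_{i-1}X_i'\,\preceq\,2\big(B\sqrt\Lambda+\Lambda\big)I
 \,\preceq\,4B\Lambda\,I .
\]
Every self-adjoint $R$ satisfies
$R\preceq\Lambda^{-1/4}I+\frac14\Lambda^{1/4}R^2$. Together with
\eqref{eq:drift}, this gives
\[
 \IE_{i-1}X_i\,=\,\frac1d\,T'[R_{i-1}]
 \,\preceq\,\Lambda^{-1/4}\Big(\frac Bd\,I+\frac14\,\IE_{i-1}X_i'\Big).
\]
We sum over $i$ and recall that $n\le d\Lambda$. On the above event, we get
\[
 \sum_i\IE_{i-1}X_i\,\preceq\,2B\Lambda^{3/4}\,I .
\]
Now \eqref{eq:up} with $s=\frac14\ln\Lambda$ yields, outside a further event
of probability at most $me^{-\Lambda}$,
\[
 \sum_iX_i\,\preceq\,\frac{4\,(2B+1)\Lambda}{\ln\Lambda}\,I
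 \,\preceq\,12B\,\frac{\Lambda}{\ln\Lambda}\,I .
\]
We insert this into \eqref{eq:split} and use $\ln\Lambda\le\sqrt\Lambda$.
\end{proof}

\begin{proof}[{\bf Proof of Claim 2}]
Consider $W_i:=\one_{S_{i-1}}(x_i)\,z(x_i)z(x_i)^*$. We have
$0\preceq W_i\preceq I$ and
\[
 \sum_i\IE_{i-1}W_i\,=\,n\int\chi\,zz^*\varrho\dmu .
\]
If $x_i\in S_{i-1}$, then \eqref{eq:u} gives
\[
 2\beta\,<\,\|w_i\|\,=\,\hat w_i^*u(x_i)\,\le\,|q_i^*v(x_i)|+\beta .
\]
Thus $\sum_iW_i\preceq\beta^{-2}Y$. Since
$26B\beta^{-2}=6656\,K^2\eta^{-6}\le\eta^2\ln\Lambda$,
Proposition~\ref{prop:key} implies that $\sum_iW_i\preceq\eta^2\Lambda I$ with
probability at least $1-2me^{-\Lambda}$. Finally, we apply \eqref{eq:low} with
$s=\ln(1+1/\eta)\le1/\eta$, for which $1-e^{-s}=1/(1+\eta)$. With probability
at least $1-3me^{-\Lambda}$, we arrive at
\[
 \sum_i\IE_{i-1}W_i\,\preceq\,(1+\eta)\big(s\,\eta^2\Lambda+\Lambda\big)I
 \,\preceq\,(1+\eta)^2\Lambda\,I .\qedhere
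\]
\end{proof}

\bigskip

\section*{The Proof of sharpness}

All lower bounds use one family of examples. It is the coupon collector's
example, rotated such that all coupons are equally valuable.
For a finite non-empty set $J\subset\IN_0$, let
$h_J^{-2}:=|J|^{-1}\sum_{j\in J}a_j^{-2}$.

\begin{prop}\label{prop:lower}
There is a space $H_J$ on $D=\IN_0$, equipped with the counting measure, that
has the approximation numbers $a$ and the following properties.
The eigenfunction $b_j$ is supported in $J$ if $j\in J$, and vanishes on $J$
otherwise. For i.i.d.~points with any law $\nu$,
\[
 \IP(r_n\ge h_J)\,\ge\,\frac\lambda{1+\lambda},
 \qquad\text{where}\quad\lambda=|J|\Big(1-\frac{\nu(J)}{|J|}\Big)^n .
\]
\end{prop}

\begin{proof}
Every real symmetric matrix is orthogonally similar to one with constant
diagonal. (Choose a unit vector at which the quadratic form equals the mean of
the eigenvalues, and continue in its orthogonal complement.) So there is an
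orthogonal matrix $(b_j(x))_{x,j\in J}$ with
\[
 \sum_{j\in J}a_j^{-2}\,b_j(x)^2\,=\,h_J^{-2}\qquad\text{for all }x\in J .
\]
We extend these $b_j$ by zero, put $b_j:=\one_{\{j\}}$ for $j\notin J$, and
let $H_J$ be the Hilbert space with orthonormal basis $(a_jb_j)$.
For $x\in J$, the function $\one_{\{x\}}$ has $L_2$-norm one and $H_J$-norm
$1/h_J$. Hence $r_n\ge h_J$ as soon as the number $M$ of points of $J$ that
are missed by the sample is positive.

Write $\nu_x:=\nu(\{x\})$. By convexity,
$\IE M=\sum_{x\in J}(1-\nu_x)^n\ge\lambda$. Since
$1-\nu_x-\nu_y\le(1-\nu_x)(1-\nu_y)$, we have $\IE M^2\le\IE M+(\IE M)^2$.
The statement follows from $\IP(M>0)\ge(\IE M)^2/\IE M^2$.
\end{proof}

The choice $J=\{0,\dots,m-1\}$ proves Theorem~\ref{thm:general}(b).

\medskip

From now on, let $a$, $\delta_n$ and $m_n$ be as in Theorem~\ref{thm:main},
and note that $m_n\to\infty$. We need the following consequence of
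Proposition~\ref{prop:lower}. For fixed $\theta\in(0,1)$ and $c_0>0$, and all
large $n$,
\begin{equation}\label{eq:coupon}
 |J|\ge c_0m_n\quad\text{and}\quad\frac{\nu(J)}{|J|}\le\frac\theta{m_n}
 \qquad\text{imply}\qquad e_{n,\delta_n}(H_J,\nu)\ge h_J .
\end{equation}
To see this, put $\Lambda_n:=\ln(n/\delta_n)\to\infty$, so that
$n/m_n\sim\Lambda_n$. Then
\[
 \frac{\lambda}{\delta_n}\,\ge\,c_0\,\frac{m_n}{n}\,e^{\Lambda_n}
 \Big(1-\frac\theta{m_n}\Big)^n
 \,=\,e^{(1-\theta-o(1))\Lambda_n}\,\longrightarrow\,\infty .
\]
Once $\lambda>2\delta_n$, we have $\lambda/(1+\lambda)>\delta_n$, because
$\delta_n\le1/2$.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
By Karamata's theorem \cite[Section~1.5]{BGT87}, for fixed $K$ and
$m\to\infty$,
\[
 h_m^2\,\sim\,(2\alpha+1)\,a_m^2
 \qquad\text{and}\qquad
 \frac1m\sum_{j\ge Km}a_j^2\,\sim\,\frac{K^{1-2\alpha}}{2\alpha-1}\,a_m^2 .
\]
Given $\eta\in(0,1/10]$, choose $K$ with
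$64\,\eta^{-4}K^{1-2\alpha}<2\alpha-1$, and let
$m=\lfloor(1-5\eta)m_n\rfloor$. For large $n$,
Theorem~\ref{thm:general}(a) applies and the maximum is attained by its first
term. Hence,
\begin{equation}\label{eq:limsup}
 \limsup_{n\to\infty}\frac{E_{n,\delta_n}(a)}{h_{m_n}}
 \,\le\,(1-\eta)^{-1/2}(1-5\eta)^{-\alpha}.
\end{equation}
On the other hand, \eqref{eq:coupon} applies to
$J=\{j\colon0\le j<\lceil m_n/\theta\rceil\}$ and every $\nu$. So the lower
limit of the same quotient is at least $\theta^\alpha$. Letting $\eta\to0$ and
$\theta\to1$ proves the first formula.

For the second, we abbreviate $h:=h_{\lfloor n/\ln n\rfloor}$. If
$m=\lceil n/(\theta\ln n)\rceil$, then $\lambda\to\infty$ in
Theorem~\ref{thm:general}(b), and so
$\overline E_n(a)\ge(\theta^\alpha-o(1))\,h$. For the upper bound, let
$n_1=\lfloor(1-2\eta)n\rfloor$ and $n_2=\lfloor\eta n/2\rfloor$. By the first
formula, there are numbers
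\[
 \eps_1\sim(1-2\eta)^{-\alpha}h\qquad\text{and}\qquad\eps_2=O(h),
\]
independent of $H$, and for each $H$ there are laws $\nu_1$ and $\nu_2$, with
\[
 e_{n_1,\,1/\ln n_1}(H,\nu_1)<\eps_1
 \qquad\text{and}\qquad
 e_{n_2,\,n_2^{-\alpha-1}}(H,\nu_2)<\eps_2 .
\]
We draw $n$ points from $(1-\eta)\nu_1+\eta\nu_2$ by first choosing a component
for each of them. Except with probability $e^{-c_\eta n}$, at least $n_1$
points come from $\nu_1$ and at least $n_2$ from $\nu_2$. Additional points do
not increase the radius, and always $r_n\le a_0$. Therefore,
\[
 \IE\,r_n\,\le\,\eps_1+\frac{\eps_2}{\ln n_1}
 +a_0\big(n_2^{-\alpha-1}+e^{-c_\eta n}\big)\,=\,\eps_1+o(h).
\]
It remains to let $\eta\to0$ and $\theta\to1$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:unique}}]
The densities that led to \eqref{eq:limsup} have the required form. Letting
$\eta$ tend to zero sufficiently slowly with $n$ gives the existence.

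Now assume \eqref{eq:optimal} and write $m=m_n$. Let $\gamma_n$ be the measure
on $[0,\infty)^2$ that puts the mass $1/m$ on each of the points
$(t,y)=(j/m,\,m\,p_{n,j})$, $j\in\IN_0$. Then $\int y\,{\rm d}\gamma_n=1$.
So every subsequence has a further subsequence along which $\gamma_n$
converges to a measure $\gamma$, when tested against bounded continuous
functions that vanish for large $t$. The first marginal of $\gamma$ is the
Lebesgue measure, and $\int y\,{\rm d}\gamma\le1$. It suffices to prove the
statement along such a subsequence.

Let $\psi(t):=(2\alpha+1)t^{2\alpha}$. Regular variation and monotonicity give
$h_m^2/a_j^2\to\psi(t)$ whenever $j/m\to t\ge0$. We claim that the convex hull
of
\[
 \big\{(\psi(t),y)\colon\ (t,y)\in\operatorname{supp}\gamma\big\}
\]
does not meet $(-\infty,1)^2$. Otherwise, there are finitely many distinct
points $(t_i,y_i)\in\operatorname{supp}\gamma$ and weights $\omega_i>0$ with
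$\sum\omega_i=1$, such that $\sum\omega_i\psi(t_i)<1$ and
$\sum\omega_iy_i<1$. Take small disjoint neighborhoods of these points.
For some $c_1>0$ and all large $n$, each of them contains at least $c_1m$ atoms
of $\gamma_n$. We select $\lfloor c_1\omega_im\rfloor$ atoms from the $i$-th
neighborhood and let $J$ be the set of all selected indices. If the
neighborhoods are small enough, there is a fixed $\theta<1$ such that, for
large $n$,
\[
 |J|\ge\frac{c_1m}2,\qquad
 \frac1{|J|}\sum_{j\in J}p_{n,j}\le\frac\theta m,\qquad
 h_J^{-2}\le\theta\,h_m^{-2}.
\]
For $H=H_J$ we have $\nu_{n,H}(J)=\sum_{j\in J}p_{n,j}$. So \eqref{eq:coupon}
gives $e_{n,\delta_n}(H,\nu_{n,H})\ge h_m/\sqrt\theta$, which
contradicts~\eqref{eq:optimal}.

Separating the two convex sets, we find $\kappa_1,\kappa_2\ge0$, not both
zero, with
\[
 \kappa_1(\psi(t)-1)+\kappa_2(y-1)\,\ge\,0
 \qquad\text{on }\operatorname{supp}\gamma .
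\]
The support contains points with $\psi(t)<1$, so $\kappa_2>0$. Hence
$y\ge F(t):=1+\kappa(1-\psi(t))$ on the support, with
$\kappa=\kappa_1/\kappa_2$. Since $\int_0^1\psi=1$, we obtain
\[
 1\,\ge\,\int y\,{\rm d}\gamma\,\ge\,\int_0^\infty F(t)_+\,{\rm d}t
 \,\ge\,\int_0^1F(t)\,{\rm d}t\,=\,1 .
\]
Equality in the last inequality forces $F(1)=0$, i.e., $\kappa=1/(2\alpha)$.
Equality in the second one then shows that, $\gamma$-almost everywhere,
\[
 y\,=\,F(t)_+\,=\,\frac{2\alpha+1}{2\alpha}\,\big(1-t^{2\alpha}\big)_+ .
\]
Finally, $m\,\pi_{m,j}-F(j/m)_+\to0$ uniformly in $j$, and both terms vanish
for $j\ge m$. Consequently,
\[
 \sum_j\min\{p_{n,j},\pi_{m,j}\}\,\longrightarrow\,
 \int\min\{y,F(t)_+\}\,{\rm d}\gamma\,=\,1 .
\]
For probability vectors, this is equivalent to the statement.
\end{proof}

We end with two remarks on what cannot be expected.

\begin{rem}\label{rem:ls}
No weighted least squares algorithm on one of the spaces $V_k$ attains the
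constant of Theorem~\ref{thm:main}. Let $m=\lceil m_n/\theta\rceil$ and
$J=\{0,\dots,m-1\}$, and build a complex version of $H_J$ from the Fourier
matrix $b_j(x)=m^{-1/2}e^{2\pi{\rm i}jx/m}$. For large $n$ and any $\nu$, some
$x\in J$ is missed with probability larger than $\delta_n$. On this event, let
$A$ be any linear algorithm based on the sample that maps into $V_k$ and
reproduces $V_k$. Since $A\one_{\{x\}}=0$, we must have $k<m$. The function
$f=\sum_{k\le j<m}\overline{b_j(x)}\,b_j$ then satisfies
$f-Af=\one_{\{x\}}$. Testing $A$ with $f$ and with $b_k$, we see that its
squared error is at least
\[
 \max\bigg\{a_k^2,\ \frac{m}{\sum_{k\le j<m}a_j^{-2}}\bigg\}
 \,\ge\,\big(1-o(1)\big)\,a_m^2\,\min_{0<t<1}
 \max\Big\{t^{-2\alpha},\ \frac{2\alpha+1}{1-t^{2\alpha+1}}\Big\}.
\]
The minimum is strictly larger than $2\alpha+1$, and $\theta$ may be
arbitrarily close to one.
\end{rem}

\begin{rem}
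In Theorem~\ref{thm:main}, the condition $\alpha>1/2$ cannot be relaxed to
square-summability. Let $a_j^{-2}=j\ln j\,(\ln\ln j)^2$ for large $j$.
By \cite[Theorem~3]{HKNV22}, there is a space with these approximation numbers
in which any $n$ points satisfy
\[
 r_n^2\,\gtrsim\,\frac1n\sum_{j>n}a_j^2\,\asymp\,\frac1{n\ln\ln n},
 \qquad\text{whereas}\qquad
 a_{\lfloor n/\ln n\rfloor}^2\,\asymp\,\frac1{n(\ln\ln n)^2}.
\]
We do not know the sharp constant in the case $\alpha=1/2$.
\end{rem}

\end{document}
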